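# Exact inference for diffusions observed at one exit time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study what a planar diffusion reveals about its covariance matrix when it is observed once, at the exit time of a domain. For every Jordan domain we construct a Borel function of the exit point with an all-or-nothing property. For a Brownian motion with unknown covariance, it either returns this covariance exactly, up to a scalar factor, or abstains, and where it abstains all the models are mutually absolutely continuous. Under a geometric condition, which holds for quasidisks and cannot be dropped, it abstains precisely at the cone points. For uniformly rough domains, such as the von Koch snowflake, it returns the normalized spot covariance at the exit time of any Brownian semimartingale with continuous non-degenerate volatility. For smooth quasidisks, the Fisher information of the exit point is governed by the mean square rotation of the boundary. In particular, exit time sampling admits no positive lower bound on the asymptotic variance.

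**MSC 2020 subject classifications:** 62M05, 60G30, 60G40, 30C85, 30C62.

**Keywords and phrases:** Diffusion coefficient estimation, exit times, optimal sampling, harmonic measure, singular experiments, null quadrature domains.

## 1. Introduction

**Statement of the problem.** Gobet and Stazhynski [13] estimate a parameter $\xi$ of the diffusion coefficient $\sigma(t,S_t,\xi)$ of a process $S$ from observations at stopping times. Their basic example is the grid

$$\tau_0=0,\qquad \tau_i=\inf\{t>\tau_{i-1}: S_t-S_{\tau_{i-1}}\notin\varepsilon D\},\tag{1.1}$$

where $D$ is a domain containing the origin. With $N$ observations their estimator converges at the rate $\sqrt N$. For a scalar parameter they obtain a sharp lower bound on its limit variance, which is approached by ellipsoids. That bound belongs to one contrast function. They suggest that knowing the sampling rule should improve the estimation, and they leave optimality among all estimators open.

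We ask how informative an observation of the form (1.1) can be, and which feature of $D$ decides this. For unrestricted stopping times the question is trivial, because a stopping rule can compute the quadratic variation and encode it in the time at which it stops. The exit rule from a fixed set makes no such computation. Nevertheless, we show that one exit point can determine the parameter without error, and in dimension two we characterize when this happens.

**Literature background.** Information bounds at the rate $\sqrt N$ are proved in [11] for regular grids and in [10] for times chosen from the previous observations. Limit theorems for realized volatility at endogenous times are given in [6, 7, 17], and the optimality of ellipsoids for discretization errors in [12]. The Fisher information of the exit from a half-space is computed in [18].

In analytic terms, we compare the elliptic measures of different constant coefficient operators on one domain. The closest earlier results we know concern other pairs of measures. McMillan's theorem compares harmonic measure with length, see [9, Chapter VI]. The two-phase theorems [4, 2] compare the harmonic measures on the two sides of a boundary, and [14] allows a different operator on each side. Kaufman and Wu [15, 16] construct rough space-time boundaries with singular parabolic measures. None of these works recovers the operator from a boundary point.

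Our proofs borrow the following tools. The rigidity comes from Sakai's classification of null quadrature domains [20]. The Gaussian extension in Lemma 4.1, and the principle relating entropy to square functions, are due to Fefferman, Kenig and Pipher [5]. The vector field in Proposition 4.2 is the one that Teichmüller theory attaches to an infinitesimally trivial Beltrami coefficient, see [8].

**Our contributions.**

- For every Jordan domain we construct an estimator, based on one exit point, which is either exact or abstains. Where it abstains, no value of the covariance can be excluded with certainty (Theorem 3.1).
- Under a mild geometric assumption, the abstention set is the set of cone points. Without this assumption the statement is false (Theorem 3.2).
- For uniformly rough domains, the same estimator recovers the spot correlation and the ratio of the spot volatilities of a general Brownian semimartingale. No Markov property or modulus of continuity is needed (Theorem 3.3).
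- For smooth domains we compute the Fisher information of the exit point and estimate it from both sides by the rotation of the boundary. It is bounded over star-shaped domains and unbounded in general (Theorem 3.5).

**Outline of the paper.** Section 2 introduces the model, the domains and the estimator. The results are stated in Section 3 and proved in Section 4. Appendix A contains three technical lemmas, and Appendix B the counterexample.

## 2. The model

We identify $\mathbb R^2$ with $\mathbb C$. Let $B$ be a Brownian motion, of any dimension, for a filtration satisfying the usual conditions. The observed process is planar:

$$S_t=S_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dB_s .$$

$(\mathbf H_S)$: $b$ is progressively measurable and locally bounded, $\sigma$ is continuous and adapted, and $c_t=\sigma_t\sigma_t^{\mathsf T}$ is positive definite.

The *shape* of a positive definite $2\times2$ matrix $c$ is $[c]=c/\sqrt{\det c}$. It encodes the correlation and the ratio of the two volatilities. The set $\mathcal S$ of shapes carries the distance $\varrho(c,c')$, defined as the logarithm of the ratio of the largest to the smallest eigenvalue of $c^{-1}c'$.

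### 2.1. Exit domains

Throughout, $D$ is a bounded Jordan domain containing $0$. For $S=c^{1/2}B$ with $B$ planar, let $\tau$ be the exit time from $D$ and $Y=S_\tau$. We write $P_c$ for the law of $(\tau,Y)$ and $\omega_c$ for that of $Y$. The latter depends only on $[c]$. A *cone point* is a point of $\partial D$ which is a vertex of an open triangle contained in $D$.

A domain $\Omega$ is a *null quadrature domain* if every integrable holomorphic function on $\Omega$ has zero area integral. We use the simply connected case of Sakai's classification.

**Theorem 2.1** ([20]). *The simply connected null quadrature domains $\Omega\subsetneq\mathbb C$ are the half-planes, the exteriors of parabolas, the complements of half-lines, and the complements of two disjoint half-lines lying on one line.*

We call the last ones *doubly slit planes*. A *limit* of a family $\mathcal D$ of simply connected proper domains is a Carathéodory kernel limit, with respect to $0$, of domains

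$$(D_n-z_n)/\operatorname{dist}(z_n,\partial D_n),\qquad z_n\in D_n\in\mathcal D .$$

We consider two assumptions, on a family or on a single domain.

$(\mathbf H_D)$: No limit is a doubly slit plane.

$(\mathbf H_D^{\rm rough})$: No limit is a null quadrature domain.

Both are invariant under invertible linear maps. The family of all $K$-quasidisks satisfies $(\mathbf H_D)$, since its limits are $K$-quasidisks. The von Koch snowflake satisfies $(\mathbf H_D^{\rm rough})$. Indeed, it is a quasidisk, so only half-planes have to be excluded, and the boundary of each of its limits contains a similar copy of the Koch arc.

### 2.2. The estimator

Fix a countable dense set $\mathcal S_0\subset\mathcal S$, and let $z\in\partial D$. We say that $c$ *beats* $c'$ at $z$ if

$$\omega_c(J)/\omega_{c'}(J)\longrightarrow\infty\quad\text{as the boundary arc } J\ni z\text{ shrinks to }z.$$

A shape $c^\star$ *wins* at $z$ if for every $n\ge1$ there is $\delta>0$ such that each $c\in\mathcal S_0$ with $\varrho(c,c^\star)<\delta$ beats each $c'\in\mathcal S_0$ with $1/n<\varrho(c',c^\star)<n$.

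Two shapes cannot beat each other, so there is at most one winner. We set

$$\Theta(z)=\begin{cases}\text{the winner at }z,&\text{if there is one},\\ *,&\text{otherwise}.\end{cases}$$

The measures $\omega_c$ have no atoms, so it suffices to use arcs with endpoints in a countable dense set. Hence the set of pairs $(z,c^\star)$ such that $c^\star$ wins at $z$ is Borel. By the Lusin–Souslin theorem, $\Theta$ is Borel.

## 3. Main results

### 3.1. An all-or-nothing law

**Theorem 3.1.** *Let $D$ be any bounded Jordan domain containing $0$.*

*(i) For every $c$, we have $\Theta(Y)\in\{[c],*\}$ $P_c$-a.s.*

*(ii) The restrictions of all the laws $P_c$ to $\{\Theta(Y)=*\}$ are mutually absolutely continuous.*

In particular, if a single pair of laws $P_c,P_{c'}$ is singular, then $\Theta(Y)=[c]$ $P_c$-a.s. for every $c$. The scalar factor of $c$ can never be identified, by Lemma A.3.

### 3.2. Geometry of the abstention set

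**Theorem 3.2.** *(i) For every $c$, we have $\Theta=*$ at $\omega_c$-almost every cone point.*

*(ii) Under $(\mathbf H_D)$, for every $c$, we have $\Theta=[c]$ at $\omega_c$-almost every other point.*

*(iii) There is a Jordan domain for which $\Theta=*$ $\omega_{\rm Id}$-a.e., although its cone points form an $\omega_{\rm Id}$-null set.*

For an arbitrary domain, the proof of Theorem 3.1 describes the abstention set by the convergence of an explicit square function.

### 3.3. Exact recovery of the spot covariance

**Theorem 3.3.** *Assume $(\mathbf H_S)$ and $(\mathbf H_D^{\rm rough})$. For every $\varepsilon>0$ and $i\geq1$, the grid (1.1) satisfies*

$$\Theta\big(\varepsilon^{-1}(S_{\tau_i}-S_{\tau_{i-1}})\big)=[c_{\tau_i}]\qquad\text{a.s. on }\{\tau_i<\infty\}.$$

No high-frequency limit is involved. Two consequences are immediate.

**Corollary 3.4.** *Assume $(\mathbf H_D^{\rm rough})$.*

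*(i) Assume $(\mathbf H_S)$ with $c_t=c(t,S_t,\xi^\star)$, where $\xi\mapsto[c(t,x,\xi)]$ is injective for each $(t,x)$. Then $(S_0,\tau_1,S_{\tau_1})$ determines $\xi^\star$ a.s. on $\{\tau_1<\infty\}$.*

*(ii) Let $S$ satisfy $(\mathbf H_S)$ in any dimension, let $a\neq0$ be a vector, and let $B'$ be an independent scalar Brownian motion. One observation of the increment of $(a\cdot S,B')$, at its exit time $\tau$ from $\varepsilon D$, determines $a^{\mathsf T}c_\tau a$ a.s.*

Exactness uses all the digits of the observation: the Kullback–Leibler information in its first $n$ conformal binary digits is $O(n)$, see (4.7). Also, Theorem 3.1 is specific to the plane. For the cylinder over a snowflake in $\mathbb R^3$, the exit point determines the shape of one $2\times2$ minor of $c$, and any two matrices sharing this shape give equivalent laws of the exit point.

### 3.4. Fisher information and the absence of a uniform lower bound

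Let $\partial D$ be $C^\infty$. Let $\Psi$ map the unit disc $\mathbb D$ conformally onto $D$, with $\Psi(0)=0$ and $\Psi'(0)>0$. Writing $\langle\cdot\rangle$ for the average over the unit circle, set

$$F(\zeta)=\frac{\overline{\Psi(\zeta)}}{\zeta\Psi'(\zeta)},\qquad \mathcal I(D)=\frac12\sum_{n\ge1}n^2|\langle\zeta^nF\rangle|^2,\qquad \mathcal W(D)=\big\langle(\arg\Psi')^2\big\rangle .\tag{3.1}$$

Here $\arg\Psi'$ is the continuous branch vanishing at $0$. It measures the rotation of the boundary, full turns included.

**Theorem 3.5.** *Let $c_\xi=\begin{pmatrix}1+\xi_1&\xi_2\\ \xi_2&1-\xi_1\end{pmatrix}$. The Fisher information matrix of $(\omega_{c_\xi})$ at $\xi=0$ is $\mathcal I(D)\,{\rm Id}$. There is an absolute constant $C$ such that*

$$\mathcal I(D)\le C(1+\mathcal W(D)).$$

*For every family $\mathcal D$ satisfying $(\mathbf H_D)$ there is $C_{\mathcal D}$ such that, for all smooth $D\in\mathcal D$,*

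$$\mathcal W(D)\le C_{\mathcal D}(1+\mathcal I(D)).$$

If $D$ is star-shaped about $0$, then $|\arg\Psi'|\le3\pi/2$, so $\mathcal I(D)$ is bounded by an absolute constant. On the other hand, the maps with $\log\Psi'=\frac15\sum_{j=1}^n\zeta^{2^j}$ satisfy $(1-|\zeta|^2)|\zeta\Psi''/\Psi'|\le4/5$. By Becker's criterion [3], their images $D_n$ are analytic $9$-quasidisks. Since $\mathcal W(D_n)=n/50$, the information $\mathcal I(D_n)$ is of order $n$.

For the Brownian model with $\xi_2=0$, true value $\xi_1=0$ and unit weight, the bound of [13, Theorem 3.5] equals $1/2=1/\mathcal I(\mathbb D)$. With the domain $D_n$ in (1.1), the increments are i.i.d. from a regular model. A consistent root of their likelihood equation has asymptotic variance $1/\mathcal I(D_n)$, which tends to $0$. Thus no positive lower bound holds for all estimators and all smooth exit domains.

## 4. Proofs of the main results

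We write $w=x+iy$ for a point of the upper half-plane $\mathbb H$, $dA$ for area, $dm=dA/y$, and $\delta_\Omega=\operatorname{dist}(\cdot,\partial\Omega)$. Hyperbolic metrics have curvature $-1$. We use the following classical facts.

**(F1)** ([19]) A conformal map $\psi:\mathbb H\to\Omega$ satisfies $y|\psi'|\asymp\delta_\Omega\circ\psi$ and $y|\psi''/\psi'|\le3$. The maps with $\psi(i)=0$, $\psi'(i)=1$ form a compact family, and their convergence implies kernel convergence of the images.

**(F2)** ([1]) Let $g$ be a $K$-quasiconformal self-map of $\mathbb H$ fixing $\infty$, with boundary map $h$. Then $dh$ is doubling, and $g(w)$ is at bounded hyperbolic distance from $h(x)+i|h(J)|$ for any interval $J\ni x$ of length $y$. The constants depend only on $K$. The analogous statement holds for self-maps of $\mathbb D$ fixing $0$, which are moreover $1/K$-Hölder with constant $16$.

**(F3)** (McMillan's theorem and the area theorem of Marcinkiewicz, Zygmund and Spencer, see [9, 19]) If $\Omega$ is a Jordan domain, the following are equivalent for a.e. $x_0\in\mathbb R$:

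- $\psi(x_0)$ is a cone point;
- $\log\psi'$ has a finite non-tangential limit at $x_0$;
- $\int_{|x-x_0|<2y<2}|\psi''/\psi'|^2\,dA<\infty$.

For a dyadic interval $J$, put $Q_J=J\times(0,|J|]$ and $W_J=J\times(|J|/2,|J|]$. A *stopping region* is a set

$$U=Q_I\setminus\bigcup_{J\in\mathcal P}Q_J,$$

where $\mathcal P$ is a finite partition of a dyadic interval $I$ into dyadic intervals. Its boundary has length at most $6|I|$. The *entropy* of $h$ on $U$ is

$$\mathcal E(h,U)=\sum_{J\in\mathcal P}|J|\log\frac{|h(I)|/|I|}{|h(J)|/|J|}.$$

The first lemma compares entropy with the failure of an extension to be holomorphic. Let $g,h$ be as in (F2). A locally Lipschitz map $G=G_1+iG_2:\mathbb H\to\mathbb H$ is *$L$-admissible* if $|\nabla G|\le LG_2/y$ and $G$ stays within hyperbolic distance $L$ of $g$. Put $\alpha_G=y|\bar\partial G|/G_2$.

**Lemma 4.1.** *(i) For every $L$-admissible $G$ and every stopping region,*

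$$\mathcal E(h,U)\le\int_U\alpha_G^2\,dm+C(K,L)|I|.$$

*(ii) There is a $C(K)$-admissible $G$ such that, for every stopping region,*

$$\int_U\alpha_G^2\,dm\le C(K)\big(\mathcal E(h,U)+|I|\big).$$

*Proof.* (i) Set $p=y\,\partial G/G_2$ and $a=y\,\bar\partial G/G_2$. By (F2) and integration along vertical lines,

$$\mathcal E(h,U)=\int_U\partial_y\log\frac{G_2}{y}\,dA+O(|I|)=\int_U(\operatorname{Re}p-\operatorname{Re}a-1)\,dm+O(|I|).\tag{4.1}$$

The form $(y/G_2)\,dG_1$ is bounded, so Stokes' formula gives

$$\int_U\big(|p|^2-|a|^2-\operatorname{Re}p-\operatorname{Re}a\big)\,dm=O(|I|).$$

Subtracting this from (4.1), we obtain

$$\mathcal E(h,U)=\int_U\big(|a|^2-|p-1|^2\big)\,dm+O(|I|).$$

Since $|a|=\alpha_G$, this proves (i).

(ii) Let $H(x,y)=\mathbb E\,h(x+yZ)$ with $Z$ standard normal, and set $\rho=H_x$ and $G=H+iy\rho$. Since $dh$ is doubling,

$$y\rho\asymp h(x+y)-h(x),\qquad |H-h(x)|\le Cy\rho,\qquad y|\rho_x|+y^2|\rho_{xx}|\le C\rho .$$

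Together with $H_y=yH_{xx}$, this shows that $G$ is admissible and that $\bar\partial G=iy\rho_x-\frac12y^2\rho_{xx}$.

Put $q=\rho_x/\rho$. Then $yq$ and $y^2q_x$ are bounded, and $\alpha_G\le C(y|q|+y^2|q_x|)$. As $\partial_y\log\rho=\partial_x(yq)+yq^2$, formula (4.1) gives

$$\int_Uyq^2\,dA=\mathcal E(h,U)+O(|I|).$$

Finally, $q_y=y(q_{xx}+2qq_x)$ implies

$$y^3q_x^2-yq^2=\partial_x\Big(y^3qq_x+\tfrac23y^3q^3\Big)-\tfrac12\partial_y(y^2q^2).$$

This is the divergence of a bounded field, so its integral over $U$ is $O(|I|)$. The last two displays prove (ii). ∎

Now let $\psi:\mathbb H\to\Omega$ be any conformal map. Set $\Lambda=\log\psi'$ and $\nu=\overline{\psi'}/\psi'$, and define

$$\Pi(w)=\frac4\pi\int_{\mathbb H}\frac{\nu(v)\,dA(v)}{(v-\bar w)^4},\qquad \mathcal Kf(w)=\frac{4y^2}\pi\int_{\mathbb H}\frac{f(v)\,dA(v)}{|v-\bar w|^4}.$$

The operator $\mathcal K$ is an average: $\mathcal K1=1$. Our main quantities are

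$$\beta=y|\Lambda'|\le3,\qquad\gamma=y^2|\Pi|\le1,\qquad\tilde\beta=(\mathcal K\beta^2)^{1/2},\qquad\tilde\gamma=(\mathcal K\gamma^2)^{1/2}.$$

They depend continuously on $\psi$, locally uniformly in $w$. They are unchanged by similarities of $\Omega$ and commute with affine self-maps of $\mathbb H$.

Let $\varphi$ be holomorphic and integrable on $\Omega$. Then $f=(\varphi\circ\psi)\psi'^2$ is holomorphic and integrable on $\mathbb H$. The reproducing formula $f(v)=\frac{12}\pi\int y^2f(w)(v-\bar w)^{-4}dA(w)$ gives

$$\int_\Omega\varphi\,dA=\int_{\mathbb H}\nu f\,dA=3\int_{\mathbb H}y^2\,\Pi f\,dA.\tag{4.2}$$

Thus $\gamma\equiv0$ implies that $\Omega$ is a null quadrature domain. The next result shows that $\gamma^2$ measures the statistical information at each place and scale.

**Proposition 4.2.** *Let $A_k(z)=z+k\bar z$ with $|k|\le k_1<1$. Let $\chi:\mathbb H\to A_k\Omega$ be a conformal map such that $g=\chi^{-1}\circ A_k\circ\psi$ fixes $\infty$, and let $h$ be the boundary map of $g$. For every stopping region,*

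$$|k|^2\int_U\gamma^2dm\le C(k_1)\big(\mathcal E(h,U)+|I|\big).\tag{4.3}$$

*There are absolute constants $k_0>0$ and $C$ such that, if $|k|\le k_0$,*

$$\mathcal E(h,U)\le C|k|^2\int_U\gamma^2dm+C|I|.\tag{4.4}$$

*Proof. Step 1: proof of (4.3).* Take $G$ from Lemma 4.1(ii) and put $R=\chi\circ G\circ\psi^{-1}$. By (F1) and admissibility,

$$|R-A_k|\le C\delta_\Omega,\qquad |\bar\partial R|\circ\psi\le C\alpha_G.$$

Choose compactly supported cut-off functions which equal $1$ on an exhaustion of $\Omega$ and have gradients at most $C/\delta_\Omega$. Integrating by parts against them and using dominated convergence, we get

$$\int_\Omega(\bar\partial R-k)\varphi\,dA=0$$

for every integrable holomorphic $\varphi$. The function $\varphi$ corresponding to $f(v)=(v-\bar w)^{-4}$ gives $|k|\gamma\le C\,\mathcal K\alpha_G$. Hence $|k|^2\gamma^2\le C\,\mathcal K\alpha_G^2$, and Lemmas A.1(i) and 4.1(ii) yield (4.3).

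*Step 2: proof of (4.4).* The function $\lambda=\nu-3y^2\Pi$ satisfies $|\lambda|+y|\nabla\lambda|\le C$. By (4.2), it annihilates the integrable holomorphic functions on $\mathbb H$. Therefore

$$X(w)=-\frac1\pi\int_{\mathbb H}\frac{(w-p)^2\,\lambda(v)}{(v-p)^2(v-w)}\,dA(v)$$

does not depend on the point $p$ of the lower half-plane. Keeping $p$ fixed shows that $\bar\partial X=\lambda$. Taking $p=\bar w$ shows that $|X|\le Cy$. Interior estimates for $\bar\partial$ then give $|\nabla X|\le C$.

Define $V$ on $\Omega$ by $V\circ\psi=\psi'X$. By (F1),

$$|V|\le C\delta_\Omega,\qquad|\nabla V|\le C,\qquad|1-\bar\partial V|\circ\psi=3\gamma .$$

If $k_0$ is small enough, then $|kV(z)|\le\frac12\delta_{A_k\Omega}(A_kz)$. So $G=\chi^{-1}\circ(A_k-kV)\circ\psi$ is well defined and $C$-admissible, with $\alpha_G\le C|k|\gamma$. Lemma 4.1(i) gives (4.4). ∎

We now compare $\gamma$ with the classical quantity $\beta$.

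**Proposition 4.3.** *For every $\psi$ and every stopping region, with an absolute constant,*

$$\int_U\gamma^2dm\le C\int_U\beta^2dm+C|I|.\tag{4.5}$$

*If $\Omega$ belongs to a family $\mathcal D$ satisfying $(\mathbf H_D)$, then also*

$$\int_U\beta^2dm\le C_{\mathcal D}\int_U\gamma^2dm+C_{\mathcal D}|I|.\tag{4.6}$$

*Proof. Step 1: proof of (4.5).* Since $\int_{\mathbb H}(v-\bar w)^{-4}dA(v)=0$, Lemma A.1(ii) gives

$$\gamma(w)\le\mathcal K|\nu-\nu(w)|(w)\le2\,\mathcal K|\Lambda-\Lambda(w)|(w)\le C\tilde\beta(w).$$

We conclude with Lemma A.1(i).

*Step 2: nearly flat points.* We claim that there is an absolute $\delta>0$ such that

$$\tilde\beta(w)\le\delta\ \text{ and }\ \tilde\gamma(w)\le\delta\tilde\beta(w)\quad\Longrightarrow\quad\beta(w)^2\le\tfrac12\tilde\beta(w)^2 .$$

Otherwise there are maps $\psi_n$ with $\Lambda_n(i)=0$ for which, writing $t_n=\tilde\beta_n(i)>0$,

$$t_n\to0,\qquad\tilde\gamma_n(i)/t_n\to0,\qquad\beta_n(i)^2>t_n^2/2.$$

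By Lemma A.1(ii), $\Lambda_n/t_n$ is bounded in $\mathcal H=L^2(\mathbb H,|v+i|^{-4}dA)$. A subsequence converges locally uniformly to a holomorphic $f\in\mathcal H$ with $f'(i)\neq0$. The functions $(\nu_n-1)/t_n$ are bounded in $\mathcal H$ and converge pointwise, hence weakly, to $\bar f-f$. Since $\tilde\gamma_n(i)/t_n\to0$, Fatou's lemma gives

$$\int_{\mathbb H}(\bar f-f)(v)\,(v-\bar w)^{-4}dA(v)=0\qquad\text{for all }w\in\mathbb H .$$

The term in $f$ vanishes, because $\mathbb H$ is a null quadrature domain. The term in $\bar f$ equals $-\frac\pi6\overline{f''(w)}$. To see this, differentiate twice the Bergman reproducing formula for $f(v)(1-i\eta v)^{-2}$ and let $\eta\downarrow0$.

So $f$ is affine and non-constant. Such a function does not belong to $\mathcal H$, which proves the claim.

*Step 3: null quadrature maps.* Let $\psi$ map $\mathbb H$ onto a null quadrature domain which is not doubly slit. By Theorem 2.1, $\psi$ is a polynomial of degree at most two composed with a Möbius self-map of $\mathbb H$. Thus $\Lambda'$ is one of

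$$0,\qquad\frac1{w-p},\qquad\frac{-2}{w-p'},\qquad\frac{-3}{w-p'},\qquad\frac1{w-p}-\frac3{w-p'},$$

with $\operatorname{Im}p\le0$ and $p'\in\mathbb R$. By dominated convergence there is $L=L(\delta)$ such that $\tilde\beta(w)\ge\delta/2$ forces one of these poles to lie within distance $Ly$ of $w$.

Suppose that a pole lies within distance $L$ of $i$. Then, for $M\geq M_0(L)$,

$$\beta(w)\ge0.3\qquad\text{for }w=x+iM,\quad|x|\le M/2 .$$

Indeed, $M/|w|\ge2/\sqrt5$, and the triangle inequality settles all cases except the last formula with $p$ near $i$. In that case, uniformly in $p'$,

$$\beta(w)=\frac{M\,|2w+p'|}{|w|\,|w-p'|}+o(1)\qquad(M\to\infty).$$

Since $|2w+p'|\ge2M$, we have $|w-p'|\le|2w+p'|+3|w|\le2.7\,|2w+p'|$, and the bound follows.

*Step 4: the remaining points are sparse.* Fix a power of two $M\ge M_0(L)$ with $1152L/M\le1/4$. Return to $\Omega\in\mathcal D$ and put

$$N=\{\tilde\beta>\delta,\ \tilde\gamma<\delta'\}.$$

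If $\delta'=\delta'(\mathcal D)$ is small enough, every $x+iy\in N$ has two properties:

(a) the set $\{x':|x'-x|\le2My,\ \tilde\beta(x'+iy)>\delta\}$ has length at most $4Ly$;

(b) $\beta(x'+iMy)\ge1/4$ whenever $|x'-x|\le My/2$.

If not, normalize a sequence of counterexamples with $\delta'\to0$ so that the point is $i$, and extract a limit by (F1). The limit map has $\tilde\gamma(i)=0$ and $\tilde\beta(i)\ge\delta$. By (4.2) and $(\mathbf H_D)$, Step 3 applies to it. Local uniform convergence then gives (a) and (b) far enough along the sequence, a contradiction.

Let $My\le|I|$, and let $\ell$ be the dyadic length with $\ell/2<y\le\ell$. Let $J\subset I$ be a dyadic interval of length $M\ell$. If the segment $J+iy$ meets $N\cap U$, then $J+iMy\subset U$, and (a) and (b) give

$$|\{x\in J:x+iy\in N\}|\le4Ly\le\frac{128L}M\int_J\beta^2(x+iMy)\,dx .$$

Summing over $J$ and integrating against $dy/y$, we obtain

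$$m(N\cap U)\le\frac{128L}M\int_U\beta^2dm+|I|\log M .$$

By Step 2 and the bounds $\beta\le C\tilde\beta$ and $\beta\le3$, we have everywhere

$$\beta^2\le\tfrac12\mathcal K\beta^2+C_{\mathcal D}\,\mathcal K\gamma^2+9\cdot\mathbf 1_N .$$

Integrate over $U$ and use Lemma A.1(i). The finite quantity $\int_U\beta^2dm$ appears on the right with coefficient at most $3/4$, which proves (4.6). ∎

Finally, we express these estimates in martingale terms. Equip a dyadic interval of unit length with Lebesgue measure and the dyadic filtration. Let $J_n(x)$ be the interval of generation $n$ containing $x$. For a bounded function $f$ on $\mathbb H$, and for $h$ as in (F2), set

$$\Sigma^f_n=\sum_{j<n}\frac1{|J_j|}\int_{W_{J_j}}f^2dm,\qquad L_n=\log\frac{|J_n|}{|h(J_n)|}.$$

If $dh$ gives the proportions $\theta_j$ and $1-\theta_j$ to the two halves of $J_j$, the compensator of $L_n$ is

$$E_n=-\frac12\sum_{j<n}\log\big(4\theta_j(1-\theta_j)\big).\tag{4.7}$$

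By doubling, $\theta_j$ stays away from $0$ and $1$. So the increments of $E$ are bounded, and comparable to the conditional variances of those of $L$. The martingale convergence theorem and strong law give, almost everywhere,

$$L_n\text{ converges on }\{E_\infty<\infty\},\qquad L_n/E_n\to1\text{ on }\{E_\infty=\infty\}.\tag{4.8}$$

Bounded stopping times correspond to stopping regions. The integrals over $I$ of the corresponding increments of $\Sigma^f$ and $E$ are $\int_Uf^2dm$ and $\mathcal E(h,U)$. Hence the comparison Lemma A.2 applies to each of (4.3)–(4.6), and to Lemma A.1(i).

### 4.1. Proof of Theorem 3.1

Fix $c^\star\in\mathcal S$, and let $\psi$ map $\mathbb H$ onto $\Omega=(c^\star)^{-1/2}D$. We parametrize $\partial D$, minus one point, by $x\mapsto(c^\star)^{1/2}\psi(x)$.

For $c\in\mathcal S$, the map $c^{-1/2}(c^\star)^{1/2}$ is $A_k$ followed by a similarity, where $|k|=\tanh(\varrho(c,c^\star)/4)$. Let $h_c$, $L^c$ and $E^c$ be the associated objects. By conformal invariance, $\omega_c$ has a positive continuous density with respect to $dh_c$, and $\omega_{c^\star}$ has one with respect to $dx$. Also $L^c_n\to-\log h_c'$ a.e. Put

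$$\mathcal R(c^\star)=\{\Sigma^\gamma_\infty<\infty\}\subset\partial D .$$

*Step 1: off $\mathcal R(c^\star)$, the true shape wins.* Let $c'\ne c^\star$. By (4.3), Lemma A.2 and (4.8), $L_j^{c'}\to\infty$ a.e. off $\mathcal R(c^\star)$.

Suppose that $1/n<\varrho(c',c^\star)<n$, and that $c$ is close enough to $c^\star$ for (4.4) to hold. Combining (4.3) and (4.4), the same argument gives

$$\limsup_{j\to\infty}L^c_j/L^{c'}_j\le C(n)\,\varrho(c,c^\star)^2\qquad\text{a.e. off }\mathcal R(c^\star).$$

If the right-hand side is at most $1/2$, then

$$\omega_c(J_j)/\omega_{c'}(J_j)\asymp\exp(L^{c'}_j-L^c_j)\longrightarrow\infty.$$

By doubling, the same holds along arbitrary arcs shrinking to the point, so $c$ beats $c'$. Since $\mathcal S_0$ is countable, $\Theta=c^\star$ a.e. off $\mathcal R(c^\star)$.

*Step 2: the remaining parts are equivalent.* Let $c$ be such that $0<|k|\le k_0$. By (4.4), Lemma A.2 and (4.8), $h_c'>0$ a.e. on $\mathcal R(c^\star)$. By Step 1, $h_c'=0$ a.e. elsewhere. Thus $\omega_{c^\star}|_{\mathcal R(c^\star)}$ is the absolutely continuous part of $\omega_{c^\star}$ with respect to $\omega_c$.

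The same holds with $c$ and $c^\star$ exchanged, and the absolutely continuous parts of two measures with respect to each other are equivalent. Any two shapes are joined by a finite chain of such steps. Hence all the measures $\omega_c|_{\mathcal R(c)}$ are equivalent.

*Step 3: conclusion.* By Step 2, for every $c$ we have $0<h_c'<\infty$ a.e. on $\mathcal R(c^\star)$. At almost every such point no element of $\mathcal S_0$ beats another, so $\Theta=*$. Therefore $\{\Theta=*\}$ and $\mathcal R(c^\star)$ differ by an $\omega_{c^\star}$-null set. This proves (i), and (ii) for the laws of $Y$. Lemma A.3 extends (ii) to the laws of $(\tau,Y)$. ∎

### 4.2. Proof of Theorem 3.2

We keep the notation of Section 4.1. All statements hold almost everywhere.

At a cone point, (F3) gives $\Sigma^\beta_\infty<\infty$. Then $\Sigma^\gamma_\infty<\infty$ by (4.5) and Lemma A.2. This proves (i).

Assume $(\mathbf H_D)$. By (4.6), Lemma A.1(i) and Lemma A.2, finiteness of $\Sigma^\gamma_\infty$ implies that of $\Sigma^\beta_\infty$, and then that of $\Sigma^{\tilde\beta}_\infty$. By Lemma A.1(ii), $\beta(w')\le C\tilde\beta(w)$ when $w$ and $w'$ are at bounded hyperbolic distance. So the area integral in (F3) is at most $C\Sigma^{\tilde\beta}_\infty$, and the point is a cone point. This proves (ii). Part (iii) is proved in Appendix B. ∎

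### 4.3. Proof of Theorem 3.3

By shifting and scaling, we may take $i=1$, $\varepsilon=1$ and $S_0=0$. By localization and Girsanov's theorem, we may assume that $b=0$ and that $c_t$ and $c_t^{-1}$ are bounded. Then $\tau=\tau_1$ is a.s. finite.

Fix a compact set $\mathcal C$ of pairs of distinct shapes. It suffices to find $\delta>0$ such that, for each $(c,c')\in\mathcal C$,

$$c\text{ beats }c'\text{ at }S_\tau\qquad\text{a.s. on }\{\varrho([c_\tau],c)<\delta\}.\tag{4.9}$$

Constants below depend only on $D$ and $\mathcal C$.

Let $d_c$ be the hyperbolic distance of $c^{-1/2}D$, pulled back to $D$. By (F1), $d_c\asymp d_{c'}$. Let $\Phi_{c,z}:D\to\mathbb D$ be $c^{-1/2}$ followed by the normalized Riemann map that sends $c^{-1/2}z$ to $0$. The maps $g_z=\Phi_{c',z}\circ\Phi_{c,z}^{-1}$ are uniformly quasiconformal and fix $0$. Consider the $d_c$-Lipschitz functions

$$f_1=d_c(0,\cdot),\qquad f_2=d_{c'}(0,\cdot)-d_c(0,\cdot).$$

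By (F2), $c$ beats $c'$ at a boundary point as soon as $f_2\to\infty$ along the $d_c$-geodesic from $0$ to that point.

*Step 1: entropy grows uniformly.* With normalized arc length, set

$$\mathcal E_j(g)=\sum_{J\text{ dyadic arc},\ |J|=2^{-j}}|J|\log\frac{|J|}{|g(J)|}.$$

By (F2), the maps $g_z$, for $z\in D$ and $(c,c')\in\mathcal C$, have compact closure for uniform convergence. Each element $g$ of this closure is a non-conformal linear map, read in the conformal coordinates of a domain $\Omega$ and of its image. Here $\Omega$ is a linear image of a limit of $D$.

A limit of a limit is a limit, so $\Omega$ satisfies $(\mathbf H_D^{\rm rough})$. By compactness and (4.2), its function $\tilde\gamma$ is bounded below by a positive constant. Thus $\Sigma^{\tilde\gamma}_\infty=\infty$, and Lemmas A.1(i) and A.2 give $\Sigma^\gamma_\infty=\infty$ a.e. By (4.3), Lemma A.2 and (4.8), the boundary map of $g$ is singular. Consequently the relative entropies $\mathcal E_j(g)$ increase to infinity. They are continuous in $g$, so the divergence is uniform by Dini's theorem.

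*Step 2: a drift inequality for constant coefficients.* Let $r=1-2^{-j}$, and let $R$ be the hyperbolic distance from $0$ to $r$. Let $Z=\Phi_{c,z}^{-1}(r\zeta)$ with $\zeta$ uniform on the circle. By (F2),

$$\mathbb E\,d_{c'}(z,Z)=R+\mathcal E_j(g_z)+O(1).$$

The hyperbolic distance $d$ of $\mathbb D$ satisfies

$$d(p,p')\ge d(0,p)+d(0,p')+2\log|e-p'|-C,$$

where $p=|p|e$ and $|e|=1$. Take $p=\Phi_{c',z}(0)$ and $p'=g_z(r\zeta)$. The Hölder bound in (F2) gives

$$\log|e-p'|\ge K\log|g_z^{-1}(e)-r\zeta|-C,$$

and the last logarithm has mean zero. Therefore

$$\mathbb E\,d_{c'}(0,Z)-d_{c'}(0,z)\ge R+\mathcal E_j(g_z)-C .$$

The same argument for $d_c$, and the triangle inequality, give $R-C\le\mathbb Ef_1(Z)-f_1(z)\le R$. These constants do not depend on $j$. By Step 1 we can fix $j$ so that

$$\mathbb Ef(Z)-f(z)\ge2\qquad\text{for all }z\in D,\ f\in\{f_1,f_2\}.\tag{4.10}$$

From now on constants may also depend on this $j$.

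*Step 3: variable coefficients.* Put $s_0=0$ and

$$s_{n+1}=\inf\{t>s_n:d_c(S_t,S_{s_n})=R\}.$$

Then $s_n\uparrow\tau$. Fix $f\in\{f_1,f_2\}$ and write $z=S_{s_n}$.

The function $\zeta\mapsto f(\Phi_{c,z}^{-1}(r\zeta))-f(z)$ is bounded and Lipschitz, uniformly in $z$. A Fejér mean of fixed order approximates it within $1/4$ and has the same average. Extend this mean harmonically and pull it back to the ball $\{d_c(z,\cdot)\le R\}$. By (4.10) and (F1), the resulting function $H$ satisfies

$$H(z)\ge2,\qquad|H|\le C_1,\qquad\operatorname{Tr}(c\nabla^2H)=0,\qquad|\nabla^2H|\le C\delta_D(z)^{-2}.$$

The ball has Euclidean diameter at most $C\delta_D(z)$, so

$$\mathbb E\Big[\int_{s_n}^{s_{n+1}}\operatorname{Tr}c_t\,dt\,\Big|\,\mathcal F_{s_n}\Big]\le C\delta_D(z)^2.$$

Let $s'_n=\inf\{t\ge s_n:\varrho([c_t],c)\ge\delta\}$. For $\delta$ small enough, Itô's formula gives

$$\mathbb E[H(S_{s_{n+1}\wedge s_n'})\mid\mathcal F_{s_n}]\ge2-C\delta\ge3/2.$$

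It follows that the uniformly bounded variables

$$\Delta_n=f(S_{s_{n+1}})-f(S_{s_n})+2C_1\mathbf 1_{\{s_n'<s_{n+1}\}}$$

satisfy $\mathbb E[\Delta_n\mid\mathcal F_{s_n}]\ge1$.

For small $\eta>0$, the process $l\mapsto\exp\big(-\eta\sum_{n\le i<l}(\Delta_i-\frac12)\big)$ is therefore a supermartingale. By the maximal inequality and the Borel–Cantelli lemma, a.s. it stays below $n^2$ for all large $n$. On the event in (4.9), the indicators vanish eventually, because $c_t$ is continuous. On this event, for all large $n$ and all $l\ge n$,

$$f(S_{s_l})-f(S_{s_n})\ge\tfrac12(l-n)-C\log n.\tag{4.11}$$

*Step 4: from the path to its endpoint.* Let $\zeta_n=\Phi_{c,0}(S_{s_n})$. Then

$$|\zeta_{n+1}-\zeta_n|\le C(1-|\zeta_n|),\qquad 1-|\zeta_n|\asymp e^{-f_1(S_{s_n})}.$$

By (4.11) for $f_1$, we get $|\zeta_\infty-\zeta_n|\le n^C(1-|\zeta_n|)$ for large $n$. Hence $S_{s_n}$ is within $d_c$-distance $O(\log n)$ of a point $z_n$ on the geodesic from $0$ to $S_\tau$. These points tend to $S_\tau$, and $d_c(z_n,z_{n+1})=O(\log n)$.

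By (4.11) for $f_2$ and the Lipschitz property, $f_2\ge n/2-O(\log n)$ on the geodesic between $z_n$ and $z_{n+1}$. This proves (4.9). ∎

### 4.4. Proof of Theorem 3.5

*The Fisher information.* For smooth $D$, the Poisson kernel is positive and depends smoothly on $\xi$. Let $(\ell_1,\ell_2)$ be the score at $\xi=0$. Let $f$ be holomorphic in $D$ and smooth up to the boundary, with $f(0)=0$. Itô's formula gives

$$\mathbb E_\xi f(Y)=(\xi_1+i\xi_2)\,\mathbb E_\xi\int_0^\tau f''(S_t)\,dt .$$

Differentiating at $\xi=0$ and using $\frac12\Delta(\bar zf')=2f''$, we find

$$\mathbb E[\ell_1f(Y)]=\tfrac12\mathbb E[\bar Yf'(Y)],\qquad\mathbb E[\ell_2f(Y)]=\tfrac i2\mathbb E[\bar Yf'(Y)].$$

For $f=(\Psi^{-1})^n$ these are $na_n/2$ and $ina_n/2$, where $a_n=\langle\zeta^nF\rangle$. The scores are real and centered, and $\Psi^{-1}(Y)$ is uniform on the circle. Parseval's identity gives the matrix $\mathcal I(D)\,{\rm Id}$.

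*The two bounds.* By Green's formula,

$$a_n=\frac1\pi\int_{\mathbb D}\zeta^{n-2}\,\frac{\overline{\Psi'}}{\Psi'}\,dA,\qquad n\geq1.$$

In particular $|a_1|\le2$. Take $\psi=\Psi\circ\zeta$ with $\zeta(w)=\pm(w-i)/(w+i)$. A change of variables in the definition of $\Pi$ gives

$$\gamma=(1-|\zeta|^2)^2\,\Big|\sum_{n\ge0}\binom{n+3}{3}a_{n+2}\,\bar\zeta^{\,n}\Big|.$$

Parseval's identity on concentric circles now yields

$$1+\mathcal I(D)\asymp1+\int_{\mathbb D}\frac{\gamma^2\,dA}{1-|\zeta|},\qquad\mathcal W(D)\asymp\int_{\mathbb D}\Big|\frac{\Psi''}{\Psi'}\Big|^2(1-|\zeta|)\,dA.\tag{4.12}$$

The images of $[-1,1]\times(0,1]$ under the two maps $\zeta(\cdot)$ cover $\mathbb D$. On this rectangle,

$$|\zeta'|\asymp1,\qquad1-|\zeta|\asymp y,\qquad\Lambda'=\zeta'\,(\Psi''/\Psi')\circ\zeta+O(1).$$

Letting $U$ increase to $Q_{[-1,0)}$ and to $Q_{[0,1)}$ in Proposition 4.3 gives both inequalities. ∎

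## Appendix A: Technical results

**Lemma A.1.** *(i) For bounded $f\ge0$ and every stopping region,*

$$\int_U\mathcal Kf\,dm\le\int_Uf\,dm+C\|f\|_\infty|I|.$$

*(ii) For $f$ holomorphic on $\mathbb H$,*

$$C^{-1}y^2|f'(w)|^2\le\mathcal K|f-f(w)|^2(w)\asymp\mathcal K\big(|f'\operatorname{Im}(\cdot)|^2\big)(w).$$

*The last quantity changes by a bounded factor when $w$ moves a bounded hyperbolic distance.*

*Proof.* (i) Direct integration gives $\mathcal K1=1$ and $\int\mathcal Kf\,dm=\int f\,dm$. Hence

$$\int_U\mathcal Kf\,dm\le\int_Uf\,dm+\|f\|_\infty\|\mathcal K\mathbf 1_U-\mathbf 1_U\|_{L^1(m)}.$$

Let $Q$ be the unit box and $s$ the distance from $w$ to $\mathbb H\cap\partial Q$. Then $|\mathcal K\mathbf 1_Q-\mathbf 1_Q|$ is at most $C\min(1,y^2/s^2)$, and at most $Cy^2/|w|^4$ for large $|w|$. So it is $m$-integrable. By scaling,

$$\|\mathcal K\mathbf 1_{Q_J}-\mathbf 1_{Q_J}\|_{L^1(m)}=C|J|.$$

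It remains to write $\mathbf 1_U=\mathbf 1_{Q_I}-\sum_{J\in\mathcal P}\mathbf 1_{Q_J}$.

(ii) A Möbius map onto $\mathbb D$ sending $w$ to $0$ turns $\mathcal K(\cdot)(w)$ into the normalized area integral. The inequalities then follow from power series expansions. The last assertion is clear from the kernel. ∎

**Lemma A.2.** *Let $A$ and $A'$ be non-decreasing predictable sequences, starting from $0$, with bounded increments. Suppose that for all $n$ and all bounded stopping times $N\ge n$,*

$$\mathbb E[A_N-A_n\mid\mathcal F_n]\le\kappa\,\mathbb E[A'_N-A'_n\mid\mathcal F_n]+C .$$

*Then a.s. $A_\infty<\infty$ on $\{A'_\infty<\infty\}$, and $\limsup A_n/A'_n\le\kappa$ on $\{A'_\infty=\infty\}$.*

*Proof.* Fix $M>0$. Let $N_j=\inf\{n:A'_n\ge jM\}$ and $Z_j=A_{N_{j+1}}-A_{N_j}$, with $Z_j=0$ if $N_j=\infty$. On $\{N_j\le n<N_{j+1}\}$, monotone convergence gives

$$\mathbb E[A_{N_{j+1}}-A_n\mid\mathcal F_n]\le a:=\kappa M+C',$$

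where $C'$ does not depend on $M$. In particular $\mathbb E[Z_j\mid\mathcal F_{N_j}]\le a$, which proves the first claim. Moreover,

$$Z_j^2\le2\sum_{N_j\le n<N_{j+1}}(A_{n+1}-A_n)(A_{N_{j+1}}-A_n),$$

so $\mathbb EZ_j^2\le2a^2$ by predictability. The martingale strong law gives $\limsup_j(Z_0+\dots+Z_j)/j\le a$. Thus $\limsup A_n/A'_n\le a/M$ on $\{A'_\infty=\infty\}$. Let $M\to\infty$. ∎

**Lemma A.3.** *The law $P_c$ is equivalent to $dt\otimes\omega_c$ on $(0,\infty)\times\partial D$.*

*Proof.* Let $N\subset(0,\infty)\times\partial D$ be Borel, with time sections $N_z$. Set $u(t,z)=\mathbb P_z((t+\tau,Y)\in N)$. This is a bounded non-negative solution of the backward heat equation in $\mathbb R\times D$, so it is continuous.

If $N$ is $dt\otimes\omega_c$-null, then $\int_{\mathbb R}u(t,0)\,dt=\mathbb E_0|N_Y|=0$. Hence $u(0,0)=0$.

Conversely, let $u(0,0)=0$. By the strong maximum principle, $u=0$ on $(0,\infty)\times D$. Integrating in $t$ gives $\mathbb E_z|N_Y\cap(\tau,\infty)|=0$ for all $z\in D$. Apply the strong Markov property at the exit times $\tau^j\uparrow\tau$ of a compact exhaustion of $D$. We get $|N_Y\cap(\tau-\tau^j,\infty)|=0$ a.s. for all $j$. Hence $|N_Y|=0$ a.s. ∎

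## Appendix B: Abstention without cone points

We prove Theorem 3.2(iii). The construction repeatedly opens narrow doors in thin walls, so that the domain looks like a doubly slit plane near each door.

*Step 1: the building block.* For $0<s\le1/16$ and $r=1-s$, set

$$e(t)=\frac{srt}{1-rt},\qquad\Phi(t)=t\exp e(t),\qquad p(t)=\frac{t\Phi'(t)}{\Phi(t)}=1+\frac{srt}{(1-rt)^2}.$$

The Koebe function omits $(-\infty,-1/4]$, so $p$ has no zero on $\overline{\mathbb D}$.

For $0<\theta<\pi$, the modulus $|\Phi(e^{i\theta})|$ is strictly decreasing, and

$$\arg\Phi(e^{i\theta})=\theta+\frac{sr\sin\theta}{|1-re^{i\theta}|^2}\in(0,\pi).$$

Indeed, the fraction is at most $1$, and at most $s\sin\theta$ when $\theta\ge\pi/2$. By conjugation symmetry, $\Phi$ is injective on the circle. It is therefore univalent in a neighbourhood of $\overline{\mathbb D}$.

The same holds for its root transforms $\Phi_N(\zeta)=\zeta\exp(e(\zeta^N)/N)$. They converge to the identity uniformly on $\overline{\mathbb D}$.

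*Step 2: one block adds information $O(s)$.* Let $\Psi$ be univalent near $\overline{\mathbb D}$, with $F$ as in (3.1). For large $N$, the map $\Psi\circ\Phi_N$ is also univalent near $\overline{\mathbb D}$. Its function (3.1) is $F(\Phi_N(\zeta))/p(\zeta^N)$. By Taylor's formula, on the circle this equals

$$\frac{F(\zeta)}{p(\zeta^N)}+\frac{\zeta\,\partial F(\zeta)}N\,\frac ep(\zeta^N)+\frac{\bar\zeta\,\bar\partial F(\zeta)}N\,\frac{\bar e}p(\zeta^N),$$

up to an error $O(1/N)$ in $C^1$.

Project on the negative frequencies and use the $H^1$ norm. Since $1/p$ and $e/p$ are holomorphic and $p(0)=1$, the first term converges to the projection of $F$, and the second to $0$.

For the third term, note that $|\bar\partial F|=1$ and $\overline{e(t)}=sr/(t-r)$ on the circle. The negative-frequency part of $\bar e/p$ is thus

$$\frac{sr}{p(r)(t-r)}=\frac s{p(r)}\sum_{n\ge1}r^nt^{-n}.$$

So the projection of the third term tends weakly to $0$, and its squared norm tends to

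$$\frac{s^2}{p(r)^2}\sum_{n\ge1}n^2r^{2n}\le Cs,$$

where we used $p(r)\ge r^2/(4s)$. Writing $\mathcal I(\Psi)$ for $\mathcal I(\Psi(\mathbb D))$, we have proved that

$$\lim_{N\to\infty}\mathcal I(\Psi\circ\Phi_N)\le\mathcal I(\Psi)+Cs.\tag{B.1}$$

*Step 3: one block changes the derivative on a set of size $\sqrt s$.* If $|\theta|\le\sqrt s/4$, then $|1-re^{i\theta}|^2\le s/8$, so $|p(e^{i\theta})|\ge6$. Hence, for large $N$,

$$|(\Psi\circ\Phi_N)'|\ge4|\Psi'|\quad\text{on }\{|\zeta|=1:|\arg\zeta^N|\le\sqrt s/4\}.\tag{B.2}$$

This set has normalized length $\sqrt s/(4\pi)$, and it equidistributes as $N\to\infty$.

*Step 4: iteration.* Let $s_j=(j+3)^{-2}$, so that $\sum s_j<\infty$ and $\sum\sqrt{s_j}=\infty$. Put $\Psi_0={\rm id}$ and $\Psi_j=\Psi_{j-1}\circ\Phi_{N_j}$, where the $j$-th block has parameter $s_j$. Let $G_j$ be the corresponding set in (B.2).

Choose alternately integers $N_j$ and radii $r_j\uparrow1$, each large enough given the earlier choices. We can then ensure the following:

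- $\sup_j\mathcal I(\Psi_j)<\infty$, by (B.1);
- $\Psi_j$ converges uniformly on $\overline{\mathbb D}$ to an injective map $\Psi_\infty$;
- $|\Psi_\infty'(r_j\zeta)/\Psi_j'(\zeta)-1|\le1/j$ for $|\zeta|=1$;
- (B.2) holds at each stage, and the conditional probability of $G_j$ given $G_1,\dots,G_{j-1}$ is at least $\sqrt{s_j}/(8\pi)$.

The image $D=\Psi_\infty(\mathbb D)$ is a Jordan domain. By the conditional Borel–Cantelli lemma, almost every $\zeta$ lies in infinitely many $G_j$. At such a point, $\log|\Psi'_\infty|$ has no finite radial limit. By (F3), the cone points form an $\omega_{\rm Id}$-null set.

On the other hand, (4.12) and Fatou's lemma show that the function $\gamma$ of $\Psi_\infty$ satisfies

$$\int_{\mathbb D}\frac{\gamma^2\,dA}{1-|\zeta|}<\infty.$$

Hence $\Sigma^\gamma_\infty<\infty$ a.e., and Section 4.1 gives $\Theta=*$ $\omega_{\rm Id}$-a.e. ∎
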